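\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\PSGD}{\texttt{\textbf{PowerSGD}}}
\newcommand{\PSGDP}{\texttt{\textbf{PowerSGD+}}}
\newcommand{\Shadow}{\texttt{\textbf{ShadowSGD}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\diag}{diag}

\title{From PowerSGD+ to ShadowSGD: Instance-Wise Guarantees for\\ Low-Rank Compression on Strongly Convex Problems}
\author{Claude}
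\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank gradient compression is meant to reproduce uncompressed training at a fraction of the communication. We ask whether one algorithm can do so whenever this is possible at all. The benchmark is the smallest squared distance from the uncompressed momentum SGD trajectory that any sequence of rank-$r$ updates achieves, chosen in hindsight. We show that \PSGDP\ at rank $R$ can miss this benchmark by a factor $\Omega(nr^2/R^3)$ on an isotropic quadratic of width $n$, even with an exact SVD at every step. We then introduce \Shadow, which communicates only through single power steps and never sees the uncompressed trajectory. Suppose that the minibatch losses are convex and $L$-smooth, that their mean is $L/\kappa$-strongly convex, and that the step size is at most $(1-\mu)^2/((1+\mu)L)$ for momentum $\mu$. Then, on every instance, \Shadow\ is within a factor $2\kappa$ of the benchmark in expectation, at average rank $O(\kappa r\log^9 n)$. In high dimension, both occurrences of $\kappa$ are needed by methods that query gradients only at their shared low-rank iterates. A factor $\Omega(\kappa)$ is unavoidable, and if the losses may vary with time, rank $R\ll\kappa r$ forces a factor $\exp(\Omega(\kappa r/R))$.
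\end{abstract}

\section{Introduction}
In data-parallel training, $N$ nodes share a weight matrix and solve
\begin{align}\label{prob}
\min_{X\in\R^{m\times n}}\ f(X):=\frac1N\sum_{i=1}^N\E_{\xi^{(i)}\sim\mathcal D_i}\big[F(X;\xi^{(i)})\big],\qquad m\ge n .
\end{align}
Averaging full gradients costs $mn$ numbers per step. \PSGD\ \cite{vogels} lowers the cost to $(m+n)r$ by combining one power iteration with error feedback \cite{seide,stich}. Xie, Chen and Yuan \cite{xie} showed that its subspace can become trapped. Their remedy, \PSGDP, recomputes the optimal rank-$r$ subspace every $\tau$ steps and provably converges.

The compressor enters that analysis, and the analysis of GreedyLore \cite{greedylore}, through the contraction factor $r/n$. A random projection has the same factor. Such bounds therefore cannot distinguish a problem on which rank $4$ is enough from one on which no low-rank method can keep up with uncompressed training. They also leave open whether the SVD subspace, which is optimal for one step, is the right target for a whole run.

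This paper measures a compressed method against the best that compression could have done on the given problem. Let $W_t$ be the iterates of uncompressed training. An observer who knows all of them in advance chooses rank-$r$ updates so as to stay as close to $W_t$ as possible. Can a distributed algorithm match this observer? The algorithm does not know the future. It does not know the present $W_t$ either, because after its first compression error it evaluates every gradient at the wrong point.

\vspace{1mm}
\noindent\textbf{Contribution.}
We answer the question for strongly convex problems, and determine the required rank up to logarithmic factors.
\begin{itemize}
\item \PSGDP\ does not match the observer. For every restart period, it needs rank $\Omega((nr^2)^{1/3})$ to come within a constant factor on deterministic isotropic quadratics (Theorem~\ref{thm:plus}).
\item \Shadow\ comes within a factor $2\kappa$ at average rank $O(\kappa r\log^9n)$, for convex smooth minibatch losses whose mean has condition number $\kappa$, under a standard step-size bound (Theorem~\ref{thm:main}). Its gradients obey a bound without the factor $\kappa$. No bound on gradients or on data heterogeneity is assumed. Weaker statements hold without strong convexity (Corollary~\ref{cor:beyond}).
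\item In high dimension, every method that queries gradients only at its shared low-rank iterates loses a factor $\Omega(\kappa)$. With time-varying losses, which the upper bound allows, it needs rank $\Omega(\kappa r/\log\kappa)$ for any factor polynomial in $\kappa$ (Theorem~\ref{thm:lower}).
\end{itemize}
The main tool is an online compressor that behaves like a Euclidean projection onto a convex set containing all rank-$r$ trajectories (Theorem~\ref{thm:proj}). This property, rather than a small compression error, keeps errors from growing as they pass through the gradient. We know of no earlier guarantee relative to this benchmark.

\section{Preliminary}
\textbf{Notation.} We translate the problem so that all methods start at $0$, and all sequences vanish at times $t\le0$. Unmarked matrix norms are Frobenius norms. For sequences, $\ip{A}{B}_T=\sum_{t=1}^T\ip{A_t}{B_t}$ and $\|A\|_T^2=\ip AA_T$. We write $\tail_k(A)^2=\sum_{i>k}\sigma_i(A)^2$ and assume $1\le r<n$. The letters $c,C$ denote positive absolute constants.

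\vspace{1mm}
\noindent\textbf{Uncompressed training.} Let $F_t=\frac1N\sum_iF(\cdot\,;\xi_t^{(i)})$ be the minibatch loss at step $t$. Momentum SGD with $\mu\in[0,1)$ is
\begin{align}\label{msgd}
m_t=\mu m_{t-1}+\nabla F_t(W_t),\qquad W_{t+1}=W_t-\eta m_t,\qquad m_{-1}=0 .
\end{align}
Compressed methods are run on the same samples.

\begin{assumption}[Smooth samples]\label{as:smooth}
The functions $F_0,F_1,\dots$ are independent and almost surely $L$-smooth, and $\E\|\nabla F_t(0)\|^2<\infty$.
\end{assumption}
\begin{assumption}[Convexity]\label{as:convex}
Each $F_t$ is almost surely convex, and $f_t=\E F_t$ is $L/\kappa$-strongly convex.
\end{assumption}
\noindent In problem \eqref{prob} we have $f_t=f$, but we allow the law of $F_t$ to depend on $t$.

\begin{definition}[Rank-$r$ path and benchmark]\label{def:path}
Fix $\rho\in[0,1]$. A sequence $Y$ is a rank-$r$ path if
\[
\rank\big(Y_t-(1+\rho)Y_{t-1}+\rho Y_{t-2}\big)\le r\qquad\text{for all }t .
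\]
The benchmark is $\OPT_r=\inf_Y\E\|Y-W\|_T^2$. The infimum is over random rank-$r$ paths, which may depend on all samples, past and future.
\end{definition}
\noindent For $\rho=\mu$, these are the trajectories obtained by feeding arbitrary rank-$r$ matrices to the optimizer \eqref{msgd}. They include the iterates of \PSGD\ and \PSGDP. For $\rho=1$, they include methods in the style of EF21 \cite{ef21} that step along a gradient estimate receiving one rank-$r$ correction per step.

\begin{definition}[Single power step]
For an integer $k\ge2$, draw a fresh standard Gaussian matrix $\Omega\in\R^{n\times4k}$. Let $P$ be an orthonormal basis of the range of $A\Omega$, and set $\C_k(A)=PP^\top A$.
\end{definition}
\noindent This is a \PSGD\ step without warm start. If $A$ is an average of local matrices, it takes two All-Reduce calls and at most $4k(m+n)$ numbers. A method has \emph{average rank} $R$ if, for every $t$, it uses at most $Rt$ Gaussian columns in its first $t$ steps.

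\begin{lemma}[Halko, Martinsson and Tropp \cite{hmt}]\label{lem:hmt}
For every fixed $A$,
\[
\E\|A-\C_k(A)\|^2\le2\tail_k(A)^2,\qquad \E\|A-\C_k(A)\|_\op^2\le \frac Ck\tail_k(A)^2 .
\]
\end{lemma}
\begin{proof}
If $4k\ge n$, the error vanishes almost surely. Otherwise the proof of \cite[Theorem 10.5]{hmt} gives the first bound with factor $1+k/(3k-1)$. Apply \cite[Theorem 10.8]{hmt} with target rank and oversampling both $2k$. For $x,y\ge1$, it bounds the spectral error by $Cx\,[\,y\,\sigma_{2k+1}(A)+\tail_{2k}(A)/\sqrt k\,]$ except with probability $Cx^{-4}+e^{-y^2/2}$. Take $y=\sqrt x$, use $\sigma_{2k+1}(A)^2\le\tail_k(A)^2/k$, and integrate.
\end{proof}

\noindent\textbf{Dyadic blocks.} Put $J=\lceil\log_2(n/r)\rceil$ and $K=J+1$. A \emph{block} of level $j\in\{0,\dots,J\}$ is a set $I=\{b2^j+1,\dots,(b+1)2^j\}$ with $b\ge0$. Its first time is $t_I$.

\section{PowerSGD+ and its distance from uncompressed training}
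At rank $R$, \PSGDP\ adds the error buffer to the gradient and projects the sum onto an $R$-dimensional subspace. The subspace comes from an SVD when $\tau$ divides $t$, and from a warm-started power step otherwise. A few strong directions can then occupy the subspace at every step while many weak directions are never served. The weak directions together account for a large distance.

\begin{theorem}[Suboptimality of \PSGDP]\label{thm:plus}
Let $\mu=\rho=0$, $r\le R\le n/2$, $T\ge(n/R)^{3/2}$ and $\eta\le1/(2T)$. There is a matrix $A$ such that, on $F_t(X)=\frac12\|X-A\|^2$, \PSGDP\ with rank $R$, step size $\eta$ and any period $\tau\ge1$ satisfies (see Appendix~\ref{app:plus})
\[
\|X-W\|_T^2\ \ge\ c\,\frac{nr^2}{R^3}\,\OPT_r,\qquad \|X-W\|_T>0 .
\]
\end{theorem}
\noindent The case $\tau=1$ is error feedback with an exact SVD at every step. A more accurate subspace computation therefore does not remove the gap.

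\section{Following the uncompressed trajectory}
\textbf{From PowerSGD+ to ShadowSGD.} All nodes evaluate gradients at a shared iterate $X_t$. Node $i$ also keeps a private iterate, updated by
\begin{align}\label{private}
m^{(i)}_t=\mu m^{(i)}_{t-1}+\nabla F(X_t;\xi_t^{(i)})+L\,(Z_t^{(i)}-X_t),\qquad Z^{(i)}_{t+1}=Z_t^{(i)}-\eta m_t^{(i)} ,
\end{align}
with $m^{(i)}_{-1}=0$. Let $Z_t$ be the average of the $Z_t^{(i)}$, and let $e_t=Z_t-X_t$ be the residual. For $\mu=0$, this is error feedback with a buffer that decays by the factor $1-\eta L$. The matrix $Z_t$ is never communicated. We build $X_t$ from three parts, and every matrix compressed below is an average of locally available matrices.

\vspace{1mm}
\noindent\textbf{Prediction.} Let $\chi(0)=0$ and $\chi(k)=1+\rho+\dots+\rho^{k-1}$. Call a sequence on an interval with first time $t_0$ \emph{free} if it has the form $A+\chi(t-t_0)B$. These are exactly the solutions of $S_t-(1+\rho)S_{t-1}+\rho S_{t-2}=0$ on that interval.

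For a block $I$ of level $j\ge1$, let $I''<I'$ be the two intervals of length $|I|$ that immediately precede it. Given a sequence $S$, take the free sequence on $I''\cup I'\cup I$ whose means on $I''$ and $I'$ equal those of $S$. Its value at $t\in I$ is denoted $(M_jS)_t$. Put $M_0S=S$ and $M_{J+1}S=0$.

On a block $I$ of level $j$, the sequence $M_jS-M_{j+1}S$ is free. It is determined by its first and last values $D_{I,0}(S)$ and $D_{I,1}(S)$, which are both known at time $t_I$. Telescoping over the levels gives
\begin{align}\label{pyramid}
S_t=\sum_{I\ni t}\big[(1-\varphi_I(t))D_{I,0}(S)+\varphi_I(t)D_{I,1}(S)\big],\qquad \varphi_I(t)=\frac{\chi(t-t_I)}{\chi(|I|-1)},
\end{align}
where $\varphi_I=0$ if $|I|=1$. The prediction $\widehat Z_t$ is the right side of \eqref{pyramid} for $S=Z$, with each $D_{I,i}(Z)$ replaced by $\C_{6r|I|}(D_{I,i}(Z))$.

\vspace{1mm}
\noindent\textbf{Correction.} Let $p=\max\{2,\lceil\ln n\rceil\}$ and $\Psi(A)=\frac12\|A\|_p^2$, where $\|\cdot\|_p$ is the Schatten norm. Fix a gain $\gamma>0$ and an integer $s\ge2$. After a block $I$ ends, the nodes compress its total residual:
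\[
e_I=\sum_{t\in I}e_t,\qquad \widehat e_I=\C_{s|I|}(e_I).
\]
Let $t$ lie in the block $I$ of level $j$. Split $\{u\in I:u<t\}$ into maximal blocks, and let $A_{j,t}$ be the sum of their compressed residuals. The correction is
\begin{align}\label{correction}
V_t=\gamma\sum_{j=0}^J\nabla\Psi(A_{j,t}).
\end{align}
It reacts strongly to any direction in which the residual has accumulated, on any time scale. Computing it from the $\widehat e_I$ requires no further communication.

\vspace{1mm}
\noindent\textbf{Final step.} Compute $B_t=\C_s(Z_t-\widehat Z_t-V_t)$. Subtract $\sigma_{s+1}(B_t)$ from each of its $s$ largest singular values and discard the others. Call the result $V_t^0$.

\begin{algorithm}[t]
\caption{\Shadow}\label{alg}
\begin{algorithmic}[0]
\State \textbf{Require:} $\eta,\mu,L$; benchmark parameters $r,\rho$; gain $\gamma$; probe size $s$. Set $X_0=Z_0^{(i)}=0$.
\For{$t=1,2,\dots$}
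\State Each node computes $Z_t^{(i)}$ by \eqref{private}.
\State For each block $I$ that starts at $t$, compress $D_{I,0}(Z)$ and $D_{I,1}(Z)$. \Comment{Two All-Reduce calls}
\State For each block $I$ that ended at $t-1$, compress $e_I$. \Comment{The same two calls}
\State Form $\widehat Z_t$ and $V_t$, and compute $V_t^0$. \Comment{Two more calls}
\State $X_t\gets\widehat Z_t+V_t+V^0_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

For $j\ge1$, the first block of level $j$ has $D_{I,i}=0$ and sends nothing. Each level therefore costs $O(r+s)$ columns per step on average, and Algorithm~\ref{alg} has average rank $O((r+s)K)$. Each node stores $O(K)$ matrices.

\vspace{1mm}
\noindent\textbf{Guarantees.} If $X$ were the Euclidean projection of $Z$ onto a convex set containing $Y$, then $\ip{Z-X}{Y-X}\le0$. Rank-$r$ paths do not form a convex set, and an online method cannot project a whole trajectory. An approximate version nevertheless holds.

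\begin{theorem}[Online projection]\label{thm:proj}
There are absolute constants $C_1,C_2$ with the following property. For $\varepsilon\in(0,1]$, set $\gamma=C_1K^3r/\varepsilon$ and $s=\lceil C_2K^3p^2\gamma\rceil$, so that the average rank is $O(\varepsilon^{-1}r\log^9n)$. Let $Z$ be any sequence with finite second moments, where $Z_t$ may depend on the Gaussian matrices drawn before step $t$. Then, for every $T$ and every random rank-$r$ path $Y$ with finite second moments (see Appendix~\ref{app:proj}),
\begin{align}\label{vi}
\E\ip{Z-X}{Y-X}_T\le\tfrac18\,\E\|Z-X\|_T^2+\varepsilon\,\E\|Z-Y\|_T^2 .
\end{align}
\end{theorem}

\begin{theorem}[Instance-wise guarantee for \Shadow]\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:convex} hold, and let $\eta L\le(1-\mu)^2/(1+\mu)$. Run \Shadow\ with $\varepsilon=1/(24\kappa)$, so that its average rank is $O(\kappa r\log^9n)$. Then, for every $T$ (see Appendix~\ref{app:main}),
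\begin{align*}
\E\sum_{t=1}^T\|X_t-W_t\|^2&\le2\kappa\,\OPT_r,\\
\E\sum_{t=1}^T\ip{\nabla f_t(X_t)-\nabla f_t(W_t)}{X_t-W_t}&\le2L\,\OPT_r .
\end{align*}
\end{theorem}
\begin{remark}
By cocoercivity, the second bound gives $\E\sum_t\|\nabla f_t(X_t)-\nabla f_t(W_t)\|^2\le2L^2\OPT_r$. This is twice the bound that smoothness gives for the best path itself. In problem \eqref{prob}, it follows that
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(X_t)\|^2\le\frac2T\sum_{t=1}^T\E\|\nabla f(W_t)\|^2+\frac{4L^2}{T}\OPT_r .
\]
There is no additive error in Theorem~\ref{thm:main}. If $\OPT_r=0$, then $X_t=W_t$ almost surely for $t\le T$.
\end{remark}

Without strong convexity, the comparison with $\OPT_r$ depends on the horizon. The method also keeps a worst-case convergence guarantee for nonconvex objectives.

\begin{corollary}\label{cor:beyond}
Let $\mu=0$ and $\eta L\le1$.
\begin{itemize}
\item[(a)] Under Assumption~\ref{as:smooth} with convex $F_t$, put $\kappa_T=1+\eta LT$ and $\varepsilon=1/(24\kappa_T)$. Then $\E\|X-W\|_T^2\le6\kappa_T\OPT_r$.
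\item[(b)] Under Assumption~\ref{as:smooth} alone, $\varepsilon=1/48$ gives $\E\|X-W\|_T^2\le4e^{7\eta LT}\OPT_r$.
\item[(c)] Assume instead only that $f$ in \eqref{prob} is $L$-smooth with $\Delta F=f(0)-\inf f<\infty$, and that the local stochastic gradients are independent and unbiased with variance at most $\sigma^2$. If $\rho=0$, $\varepsilon=1/48$ and $\eta L\lceil n/r\rceil\le1/8$, then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(X_t)\|^2\le\frac{4\Delta F}{\eta T}+\frac{7L\eta\sigma^2}{N}.
\]
\end{itemize}
\end{corollary}

\noindent\textbf{Connections with other algorithms.}
The closest objective in the compression literature is the total error of Sahu et al.\ \cite{sahu}. They solve a simplified model in which the inputs of the compressor are fixed in advance. Here the errors feed back into both the buffer and the gradients, and the benchmark does not depend on the algorithm. Moayedikia \cite{moayedikia} bounds a damped buffer independently of the dimension, at the price of an additive error floor. Damped error feedback also appears in \cite{wu}. Online function tracking \cite{bienkowski} and consistent low-rank approximation \cite{woodruff} compete on inputs that the algorithm observes.

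The passage from Theorem~\ref{thm:proj} to Theorem~\ref{thm:main} is a version, for whole trajectories, of the analysis of iterative hard thresholding with enlarged rank \cite{jain,liu}. A linear dependence on $\kappa$ also arises in that static problem \cite{liu,axiotis}. We treat the optimizer as a linear system in feedback with the gradient, as in \cite{lessard}.

The compressor combines several known ideas. Equation \eqref{pyramid} is a causal Laplacian pyramid \cite{burt}. The dyadic schedule resembles binary counters \cite{dwork} and lazy updates in interior point methods \cite{leevempala}. The correction adds up Schatten-norm online learners \cite{kakade} on dyadic blocks, in the spirit of \cite{zhang}. We analyze it by the bisection argument familiar from Young integration \cite{young}.

\section{Lower bounds}
Call a possibly randomized method an \emph{$R$-method} if it learns about $F_t$ only through $\nabla F_t(X_t)$ and always satisfies $\rank X_t\le Rt$. Its computation and memory are unrestricted. At rank $R$, \PSGD\ and \PSGDP\ are $R$-methods. So is \Shadow\ at average rank $R$, because the rows of $X_t$ lie in the span of the transmitted right factors.

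\begin{theorem}[Both factors of $\kappa$ are needed]\label{thm:lower}
Let $\mu=\rho=0$, $L=\eta=1$, $R\ge r$ and $\kappa\ge5$. Fix any $R$-method (see Appendix~\ref{app:lower}).
\begin{itemize}
\item[(a)] If $n\ge C\kappa^3R$, there are a horizon $T$ and a single deterministic loss $F_t=f$, satisfying Assumptions~\ref{as:smooth} and~\ref{as:convex}, such that $\E\|X-W\|_T^2\ge c\,\kappa\,\OPT_r$.
\item[(b)] If $R\le2^{-20}\kappa r$ and $n\ge\kappa^3r$, there are a horizon $T$ and deterministic losses $F_0,F_1,\dots$, satisfying Assumptions~\ref{as:smooth} and~\ref{as:convex}, such that $\E\|X-W\|_T^2\ge c\exp(c\kappa r/R)\,\OPT_r$.
\end{itemize}
In both cases the left side is positive.
\end{theorem}
\noindent Both proofs hide information in directions that the method does not query, following \cite{nemirovski}. In (b), the uncompressed trajectory moves in $r$ directions per step, and the method sees them only among many decoys. It cannot afford all the decoys, so it lags behind. A larger lag lets the trajectory make larger unobserved moves, which increases the lag again.

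\section{Conclusion}
On smooth strongly convex problems with convex samples, one compressed algorithm follows uncompressed training within a factor $2\kappa$ of every rank-$r$ method, including methods that know the future. For $R$-methods in high dimension, this factor is optimal up to a constant. When the losses may vary with time, the rank $\widetilde O(\kappa r)$ is also optimal up to logarithms.

The result is theoretical. We have not optimized the logarithmic factors, which are too large for present layer widths, and we report no experiments. Three questions remain open: whether Theorem~\ref{thm:lower}(b) holds for identically distributed samples, whether extra local gradient queries lower the required rank, and what holds for Adam.

\appendix
\section{Suboptimality of PowerSGD+}\label{app:plus}
\begin{proof}[Proof of Theorem~\ref{thm:plus}]
Let $a=1/(4T)$ and $A=\diag(I_R,aI_{n-R})$, padded with zero rows. We claim that at each step $t<T$ the matrix being compressed is
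\[
-\diag\big((1-\eta)^tI_R,\ (t+1)aI_{n-R}\big),
\]
and that the selected left and right subspaces are spanned by the first $R$ coordinates. Since $(1-\eta)^t\ge\frac12>(t+1)a$, an SVD selects these subspaces. A power step started from them preserves them. Step $0$ is an SVD step, so the claim follows by induction.

The last $n-R$ diagonal entries of $X_t$ are therefore zero. Those of $W_t$ equal $a(1-(1-\eta)^t)\ge a\eta t/2$. Hence
\[
\|X-W\|_T^2\ge\frac n2\cdot\frac{a^2\eta^2T^3}{12}=\frac{n\eta^2T}{384}.
\]

Now define a diagonal rank-$r$ path $Y$. At odd times, copy up to $r$ of the first $R$ diagonal entries from $W_t$, in cyclic order. At even times, do the same for the other entries. Entries of the first kind are at most $4R/r$ steps old and move by at most $\eta$ per step. The others are at most $4n/r$ steps old and move by at most $\eta a$ per step. Thus
\[
\|Y_t-W_t\|^2\le\eta^2\Big(\frac{16R^3}{r^2}+\frac{n^3}{r^2T^2}\Big)\le\frac{17\eta^2R^3}{r^2}.
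\]
Sum over $t$ and compare the two bounds.
\end{proof}

\section{The online projection inequality}\label{app:proj}
\textbf{Notations.} Fix $T$. In this appendix we replace $e_t$ by $0$ for $t>T$, and we consider only blocks with $t_I\le T$. Define
\[
\Phi=\sum_I\|e_I\|_\op^2,\qquad \Phi_0=\sum_{t=1}^T\|e_t\|_\op^2,\qquad \mathcal R=\sum_{I\text{ ending before }T}\|e_I-\widehat e_I\|_\op^2 .
\]
The norm of $X_t$ is at most a deterministic multiple of $\max_{u\le t}\|Z_u\|$. This follows by induction from $\|\C_k(A)\|\le\|A\|$ and $\|\nabla\Psi(A)\|\le\|A\|$. All expectations below are therefore finite. We apply Lemma~\ref{lem:hmt} conditionally on the input of each call. Its bounds do not involve $Y$, so $Y$ may depend on all the randomness.

The proof bounds the three terms in
\begin{align}\label{split}
\ip e{Y-X}_T=\ip e{Y-\widehat Z}_T-\ip eV_T-\ip e{V^0}_T .
\end{align}

\begin{lemma}[Pyramid]\label{lem:pyr}
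The operators $M_j$ are well defined. For $i\in\{0,1\}$, every sequence $S$ and every rank-$r$ path $Y$,
\[
\sum_I|I|\,\|D_{I,i}(S)\|^2\le CK\|S\|_T^2,\qquad \rank D_{I,i}(Y)\le6r|I| .
\]
\end{lemma}
\begin{proof}
Let $I$ have level $j\ge1$ and length $\ell$, and measure time from the first point of $I''$. Denote means over $I'$ and $I''$ by one and two primes. Since $\chi$ is nondecreasing and $\chi(\ell)>\chi(0)$, we have $\chi'>\chi''$. The required free sequence is thus unique, and
\[
(M_jS)_t=S'+\frac{\chi(t)-\chi'}{\chi'-\chi''}\,(S'-S'').
\]
For $u\in I'$ and $t\in I$, monotonicity and concavity of $\chi$ give
\[
0\le\chi(t)-\chi(u)\le\chi(u+2\ell)-\chi(u)\le2\big(\chi(u)-\chi(u-\ell)\big).
\]
Averaging over $u$ shows that the fraction lies in $[0,2]$. Hence $\|(M_jS)_t\|\le3\|S'\|+2\|S''\|$.

Now let $I$ have any level $j$, and call the $6|I|$ times ending at $t_I$ its window. The matrix $D_{I,i}(S)$ is a linear combination of values of $S$ in the window. By Jensen's inequality, $|I|\,\|D_{I,i}(S)\|^2$ is at most $C$ times the sum of $\|S_u\|^2$ over the window. Each time lies in at most six windows of each level. This proves the first bound.

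If $j<J$, both $M_j$ and $M_{j+1}$ reproduce free sequences, so $D_{I,i}$ vanishes on sequences that are free on the window. Therefore $D_{I,i}(Y)$ is a linear combination of the matrices $Y_u-(1+\rho)Y_{u-1}+\rho Y_{u-2}$ with $u$ in the window. Its rank is at most $6r|I|$. If $j=J$, its rank is at most $n\le r|I|$.
\end{proof}

\begin{lemma}[Prediction]\label{lem:pred}
$\displaystyle \E\ip e{Y-\widehat Z}_T\le\frac\gamma4\,\E\Phi+\frac{CK^3r}{\gamma}\,\E\|Z-Y\|_T^2$.
\end{lemma}
\begin{proof}
Put $U_{I,i}=D_{I,i}(Y)-\C_{6r|I|}(D_{I,i}(Z))$. By Lemma~\ref{lem:pyr},
\[
\rank U_{I,i}\le30r|I|,\qquad \tail_{6r|I|}(D_{I,i}(Z))\le\|D_{I,i}(Z-Y)\| .
\]
Write $U_{I,i}$ as the compression error minus $D_{I,i}(Z-Y)$. Lemma~\ref{lem:hmt} gives $\E\|U_{I,i}\|^2\le6\,\E\|D_{I,i}(Z-Y)\|^2$. Hence $\mathcal U=\sum_{I,i}|I|\,\|U_{I,i}\|^2$ satisfies
\[
\E\,\mathcal U\le CK\,\E\|Z-Y\|_T^2 .
\]
By \eqref{pyramid},
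\[
\ip e{Y-\widehat Z}_T=\sum_I\Big[\Big\langle\sum_{t\in I}(1-\varphi_I(t))e_t,\ U_{I,0}\Big\rangle+\Big\langle\sum_{t\in I}\varphi_I(t)e_t,\ U_{I,1}\Big\rangle\Big].
\]
The function $\varphi_I$ is nondecreasing with values in $[0,1]$. So each inner sum is a convex combination of $0$ and sums of $e_t$ over prefixes or suffixes of $I$. A prefix or suffix is a disjoint union of at most $K$ blocks. Each inner sum therefore has spectral norm at most $\sqrt{K\Phi_I}$, where $\Phi_I=\sum_{I_1\subseteq I}\|e_{I_1}\|_\op^2$. Also $\sum_I\Phi_I\le K\Phi$.

The nuclear norm of $U_{I,i}$ is at most $\sqrt{30r|I|}\,\|U_{I,i}\|$. By duality of the two norms and Cauchy--Schwarz,
\[
\ip e{Y-\widehat Z}_T\le K\sqrt{60\,r\,\Phi\,\mathcal U}\le\frac\gamma4\Phi+\frac{60K^2r}{\gamma}\,\mathcal U .
\]
Take expectations.
\end{proof}

\begin{lemma}[Correction]\label{lem:corr}
With $\beta=8p$, we have $\ip eV_T\ge\gamma\big(\frac14\Phi-K^2\beta^2\mathcal R-\frac12K\beta\Phi_0\big)$.
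\end{lemma}
\begin{proof}
For $p\ge2$, the gradient of $\Psi$ is $(p-1)$-Lipschitz from the Schatten $p$-norm to its dual \cite{bcl}; see also \cite{kakade}. Our choice of $p$ gives $\|A\|_\op\le\|A\|_p\le\sqrt8\,\|A\|_\op$. Hence
\begin{align}\label{smoothpsi}
|\ip{\nabla\Psi(A)-\nabla\Psi(A')}{H}|\le\beta\|A-A'\|_\op\|H\|_\op .
\end{align}
We claim that for every block $I$ of level $j$ and every matrix $B$,
\begin{align}\label{sew}
\sum_{t\in I}\ip{e_t}{\nabla\Psi(B+A_{j,t})}\ \ge\ \Psi(B+e_I)-\Psi(B)-\frac\beta2\sum_{t\in I}\|e_t\|_\op^2-\beta\sum_{(I_1,I_2)}\|e_{I_1}-\widehat e_{I_1}\|_\op\|e_{I_2}\|_\op .
\end{align}
The last sum is over the left and right halves $(I_1,I_2)$ of all blocks of positive level contained in $I$. Terms in which $I_2$ starts after $T$ are zero.

For $j=0$, we have $A_{0,t}=0$, and \eqref{sew} follows by integrating \eqref{smoothpsi}. For $j\ge1$, let $I_1,I_2$ be the halves of $I$. Then $A_{j,t}=A_{j-1,t}$ on $I_1$, and $A_{j,t}=\widehat e_{I_1}+A_{j-1,t}$ on $I_2$. Apply the induction hypothesis to $I_1$ with $B$. If $I_2$ starts after $T$, we are done. Otherwise, also apply it to $I_2$ with $B+\widehat e_{I_1}$. The main term for $I_2$ is
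\begin{align*}
\Psi(B+\widehat e_{I_1}+e_{I_2})-\Psi(B+\widehat e_{I_1})
&=\int_0^1\ip{\nabla\Psi(B+\widehat e_{I_1}+xe_{I_2})}{e_{I_2}}\,dx\\
&\ge\Psi(B+e_I)-\Psi(B+e_{I_1})-\beta\|e_{I_1}-\widehat e_{I_1}\|_\op\|e_{I_2}\|_\op ,
\end{align*}
by \eqref{smoothpsi}. Adding the two inequalities proves \eqref{sew}.

Take $B=0$ and sum over all blocks. Within one level, each pair $(I_1,I_2)$ occurs at most once. Since $\Psi(e_I)\ge\frac12\|e_I\|_\op^2$, Cauchy--Schwarz gives
\[
\frac1\gamma\ip eV_T\ge\frac12\Phi-\frac{K\beta}2\Phi_0-K\beta\sqrt{\mathcal R\Phi}.
\]
Finally, $K\beta\sqrt{\mathcal R\Phi}\le\Phi/4+K^2\beta^2\mathcal R$.
\end{proof}

\begin{lemma}[Final step and compression errors]\label{lem:final}
We have $\ip e{V^0}_T\ge0$, and
\[
\E\Phi_0\le\frac Cs\,\E\|e\|_T^2,\qquad \E\mathcal R\le\frac{CK}s\,\E\|e\|_T^2 .
\]
\end{lemma}
\begin{proof}
Put $\Delta_t=Z_t-\widehat Z_t-V_t$ and $\theta_t=\sigma_{s+1}(B_t)$. Then
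\[
e_t=(\Delta_t-B_t)+(B_t-V_t^0).
\]
The columns of the first summand are orthogonal to those of $B_t$ and $V_t^0$. The second summand is $B_t$ with its singular values clipped at $\theta_t$. It follows that
\[
\ip{e_t}{V_t^0}\ge0,\qquad s\theta_t^2\le\|e_t\|^2,\qquad \|e_t\|_\op^2\le\|\Delta_t-B_t\|_\op^2+\theta_t^2 .
\]
Since $\rank V_t^0\le s$, we also have $\tail_s(\Delta_t)\le\|e_t\|$. Lemma~\ref{lem:hmt} now gives the bound on $\E\Phi_0$.

For a block $I$, the same lemma gives
\[
\E\|e_I-\widehat e_I\|_\op^2\le\frac{C}{s|I|}\,\E\|e_I\|^2\le\frac Cs\sum_{t\in I}\E\|e_t\|^2 .
\]
Sum over the $K$ levels.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
Insert Lemmas~\ref{lem:pred}--\ref{lem:final} into \eqref{split}. The terms $\frac\gamma4\E\Phi$ cancel, leaving
\[
\E\ip e{Y-X}_T\le\frac{C\gamma K^3p^2}{s}\,\E\|e\|_T^2+\frac{CK^3r}\gamma\,\E\|Z-Y\|_T^2 .
\]
For large enough $C_1$ and $C_2$, this is \eqref{vi}. The average rank is $O(sK)=O(K^7p^2r/\varepsilon)$.
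\end{proof}

\section{Guarantees for ShadowSGD}\label{app:main}
\textbf{Notations.} Put $\alpha=\eta L$ and
\[
u_t=X_t-W_t,\qquad v_t=Z_t-W_t,\qquad \delta_t=\nabla F_t(X_t)-\nabla F_t(W_t),\qquad y_t=u_t-\delta_t/L .
\]
All four vanish at $t=0$. Second moments are finite by induction on $t$, so Theorem~\ref{thm:proj} applies to $Z$. Paths $Y$ without finite second moments up to time $T$ have infinite cost and can be ignored.

\begin{lemma}[Optimizer]\label{lem:gain}
If $\alpha\le(1-\mu)^2/(1+\mu)$, then $\|v\|_T\le\|y\|_T$.
\end{lemma}
\begin{proof}
Let $d=v-y$. The input to the averaged recursion \eqref{private} exceeds the input to \eqref{msgd} by $\delta_t+L(v_t-u_t)=Ld_t$. Therefore
\[
v_t=-\frac{\alpha}{1-\mu}\sum_{k<t}(1-\mu^{t-k})\,d_k .
\]
With $\mu^0=1$, symmetrizing gives
\[
2\ip vd_T=\frac\alpha{1-\mu}\Big(\sum_{k,t=1}^T\mu^{|t-k|}\ip{d_k}{d_t}-\Big\|\sum_{t=1}^Td_t\Big\|^2\Big)\le\frac{\alpha(1+\mu)}{(1-\mu)^2}\|d\|_T^2\le\|d\|_T^2 .
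\]
The first inequality holds because the matrix $(\mu^{|t-k|})$ has row sums at most $(1+\mu)/(1-\mu)$. Hence $\|y\|_T^2-\|v\|_T^2=\|d\|_T^2-2\ip vd_T\ge0$.
\end{proof}

\begin{lemma}[Closing the loop]\label{lem:loop}
Let $|A|^2=\E\sum_{t=1}^T\omega^t\|A_t\|^2$ with $\omega\in(0,1]$. Suppose that $\kappa\ge1$, $\varepsilon=1/(24\kappa)$ and $|v|^2\le(1-1/\kappa)|u|^2$. Then every rank-$r$ path $Y$ satisfies
\[
|u|^2-|v|^2\le2|Y-W|^2,\qquad |u|^2\le2\kappa|Y-W|^2 .
\]
\end{lemma}
\begin{proof}
Inequality \eqref{vi} holds for every horizon. By summation by parts, it holds with the nonincreasing weights $\omega^t$. Write $(\cdot,\cdot)$ for the inner product of $|\cdot|$, and put $h=Y-W$ and $G=|u|^2-|v|^2$. Since $e=v-u$,
\[
(e,Y-X)=(e,h)+\tfrac12|e|^2+\tfrac12G .
\]
Use \eqref{vi} together with $-(e,h)\le\frac38|e|^2+\frac23|h|^2$. This gives
\[
G\le\tfrac43|h|^2+2\varepsilon|v-h|^2\le\big(\tfrac43+4\varepsilon\big)|h|^2+4\varepsilon|v|^2 .
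\]
By hypothesis, $|v|^2\le|u|^2\le\kappa G$. Hence $G\le\frac32|h|^2+\frac16G$, so $G\le2|h|^2$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Convexity and smoothness of $F_t$ give $\|\delta_t\|^2\le L\ip{\delta_t}{u_t}$. Therefore
\begin{align}\label{coco}
\|y_t\|^2\le\|u_t\|^2-\ip{\delta_t}{u_t}/L .
\end{align}
Take $\omega=1$. The pair $(X_t,W_t)$ is independent of $F_t$. Lemma~\ref{lem:gain}, inequality \eqref{coco} and strong convexity then give
\[
|u|^2-|v|^2\ \ge\ \frac1L\,\E\sum_{t=1}^T\ip{\nabla f_t(X_t)-\nabla f_t(W_t)}{u_t}\ \ge\ \frac1\kappa|u|^2 .
\]
Apply Lemma~\ref{lem:loop} and take the infimum over $Y$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:beyond}]
For $\mu=0$ we have $v_{t+1}=(1-\alpha)v_t+\alpha y_t$, so $\|v_{t+1}\|^2\le(1-\alpha)\|v_t\|^2+\alpha\|y_t\|^2$. Multiplying by $\omega^{t+1}$ and summing yields
\[
|v|^2\le\frac{\alpha}{\alpha+\omega^{-1}-1}\,|y|^2 .
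\]

(a) Take $\omega^{-1}=1+1/T$. By \eqref{coco}, $|y|\le|u|$, so $|v|^2\le(1-1/\kappa_T)|u|^2$. Apply Lemma~\ref{lem:loop} and use $\omega^{-T}\le3$.

(b) Take $\omega^{-1}=1+7\alpha$. Smoothness gives $|y|\le2|u|$, so $|v|^2\le\frac12|u|^2$. Apply Lemma~\ref{lem:loop} with $\kappa=2$, and use $\omega^{-T}\le\exp(7\alpha T)$.

(c) Since $\|e\|_T^2=\ip e{Z-Y}_T+\ip e{Y-X}_T$, inequality \eqref{vi} implies $\E\|e\|_T^2\le2\,\E\|Z-Y\|_T^2$. Put $d_t=\nabla f(X_t)+Le_t$ and $Q=\sum_{t<T}\E\|d_t\|^2$. Each increment of $Z$ is $-\eta d_t$ plus a martingale difference of variance at most $\eta^2\sigma^2/N$.

Let $Y$ copy up to $r$ columns of $Z$ per step, cyclically with period $H=\lceil n/r\rceil$. Each column of $Z_t-Y_t$ is a sum of at most $H$ recent increments. Hence
\[
\E\|e\|_T^2\le4\eta^2\big(HT\sigma^2/N+H^2Q\big).
\]
Next, $\|d_t-\nabla f(Z_t)\|\le2L\|e_t\|$. The descent lemma, with $\eta L\le\frac12$, gives
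\[
\sum_{t<T}\E\|\nabla f(Z_t)\|^2+\frac Q2\le\frac{2\Delta F}\eta+\frac{L\eta T\sigma^2}N+4L^2\,\E\|e\|_T^2 .
\]
Also $\frac12\|\nabla f(X_t)\|^2\le\|\nabla f(Z_t)\|^2+L^2\|e_t\|^2$. Since $\eta LH\le\frac18$, we have $5L^2\E\|e\|_T^2\le\frac52L\eta T\sigma^2/N+\frac12Q$. Combining the last three inequalities proves the claim.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $\lambda=1/\kappa$ and $T=\lceil8\kappa\rceil$. Let $G$ have its first $n-1$ diagonal entries equal to $(n-1)^{-1/2}$ and all other entries zero. Let $S$ have a uniformly random unit vector as its $n$-th row and zeros elsewhere. With $a(X)=\ip GX$ and $b(X)=\ip SX$, define
\[
f(X)=\frac\lambda2\|X\|^2+\frac14\big(a(X)-1\big)^2+\frac18\Big(a(X)-\sqrt\lambda\,b(X)-\frac14\Big)_+^2 .
\]
This function is $\lambda$-strongly convex, and its smoothness constant is at most $\frac34+\frac54\lambda\le1$.

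Gradient descent stays in the span of $G$ and $S$, and $f(W_t)\le f(0)=\frac14$. Hence $|a(W_t)|\le2$ and $\|W_t\|^2\le\kappa/2$. The rank-one path $Y_t=b(W_t)S$ shows that $\OPT_r\le4T$.

The stationarity equations give, at the minimizer $X^*$,
\[
a(X^*)=\frac{11}{14+20\lambda},\qquad b(X^*)=\frac{\sqrt\kappa}5\Big(a(X^*)-\frac14\Big)\ge0.07\sqrt\kappa .
\]
Moreover $\|W_t-X^*\|\le(1-\lambda)^t\sqrt{\kappa/2}$. So $b(W_t)\ge0.05\sqrt\kappa$ for $t\ge4\kappa$, which covers at least half of the times up to $T$.

Run the method on $f$ with its last term deleted. This \emph{ideal run} is independent of $S$. Let $t_0$ be the first time at which $\|X_t\|>2\sqrt{\kappa T}$ in this run. For $t<t_0$ with $t\le T$,
\[
|a(X_t)|\le\sqrt{\frac{RT}{n-1}}\,\|X_t\|,\qquad \E_S\,b(X_t)^2\le\frac{4\kappa T}n .
\]
Let $n\ge C\kappa^3R$ with $C$ large. Then $|a(X_t)|\le\frac18$ at all these times. By Chebyshev's inequality, with probability at least $\frac12$, also $|b(X_t)|\le0.01$ at all these times.

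On that event the deleted term is inactive, so the true run agrees with the ideal run through time $\min\{t_0,T\}$. If $t_0\le T$, then $\|X_{t_0}-W_{t_0}\|^2\ge\kappa T$. Otherwise $\|X_t-W_t\|\ge0.04\sqrt\kappa$ for at least $T/2$ times. In both cases $\|X-W\|_T^2\ge c\kappa T$. Averaging over $S$ yields a fixed $S$ with the required property.
\end{proof}

For part (b) we use the extension theorem of Azagra and Mudarra \cite{azagra}. Suppose that values $\phi(x)$ and vectors $g(x)$ are given on a subset of a Hilbert space, and that all pairs of its points satisfy
\begin{align}\label{interp}
\phi(x)\ge\phi(x')+\ip{g(x')}{x-x'}+\frac1{2M}\|g(x)-g(x')\|^2 .
\end{align}
Then some convex $M$-smooth function on the whole space has these values and gradients.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
\textbf{Construction.} Set
\[
H=\lfloor2^{-20}\kappa r/R\rfloor,\qquad D=2^{11}H\lceil R/r\rceil,\qquad \ell=2^{13}D,\qquad T=H\ell,\qquad \lambda=\frac1{2^8D}\ge\frac1\kappa .
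\]
Time $t\in\{1,\dots,T\}$ belongs to epoch $k(t)=\lceil t/\ell\rceil$, and we put $a_t=2^{k(t)/2}$.

Let $G$ be $1/D$ times the identity on $\ell rD$ coordinates. Give each time $t$ its own $r$ further diagonal squares of size $D\times D$. This uses $(H+1)\ell rD\le\kappa^3r$ coordinates in total. Let $I_t$ be the identity on the squares of time $t$. Let $\Pi_t$ equal $qq^\top$ on each of them, with independent uniformly random unit vectors $q$. Then $\rank\Pi_t=r$ and $\E\Pi_t=I_t/D$. Define a public center and a hidden offset by
\[
O_t=G+\sum_{1\le u<t}a_uI_u/D,\qquad h_t=\sum_{1\le u<t}a_u(\Pi_u-I_u/D).
\]
We will arrange that $W_t=O_t+h_t$ for $1\le t\le T$. Taking $F_0(X)=\frac12\|X-G\|^2$ achieves this for $t=1$.

\vspace{1mm}
\noindent\textbf{The method lags behind the center.} Write $k=k(t)$. The matrix $O_t$ has $\ell rD$ singular values equal to $2^{(k-1)/2}/D$. They come from the previous epoch, or from $G$ if $k=1$. Since $\rank X_t\le RT\le\ell rD/2$, the Eckart--Young theorem gives
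\begin{align}\label{lag}
\|X_t-O_t\|^2\ \ge\ \Lambda_t:=\frac{\ell rD}2\cdot\frac{2^{k-1}}{D^2}=2^{11}r\,2^k .
\end{align}

\noindent\textbf{The losses.} We have $\|h_t\|^2\le\ell r2^{k+1}=8D\Lambda_t$. Put $g_t=-a_t\Pi_t-\lambda h_t$. Since $\Pi_t$ and $h_t$ have disjoint supports,
\[
-\ip{g_t}{h_t}=\lambda\|h_t\|^2\le\frac{\Lambda_t}{32},\qquad \|g_t\|^2=r2^k+\lambda^2\|h_t\|^2\le\frac{\Lambda_t}{1024}.
\]
Let
\[
\mathcal A_t=\{x:\ \|x\|^2\ge\Lambda_t,\ \ip x{h_t}\le\|x\|^2/8\}.
\]
This set does not contain $h_t$. Prescribe the value $\|x\|^2/8$ and gradient $x/4$ on $\mathcal A_t$, and the value $0$ and gradient $g_t$ at $h_t$.

We check \eqref{interp} with $M=\frac12$. It holds for two points of $\mathcal A_t$ because $\frac18\ge\frac1{16}$. For $x\in\mathcal A_t$ and $h_t$, its two instances read
\[
\tfrac14\ip x{h_t}-\tfrac12\ip{g_t}x+\|g_t\|^2\le\tfrac1{16}\|x\|^2,\qquad
\lambda\|h_t\|^2+\tfrac12\ip{g_t}x+\|g_t\|^2\le\tfrac1{16}\|x\|^2 .
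\]
Both left sides are at most $\big(\frac1{32}+\frac1{64}+\frac1{1024}\big)\|x\|^2$, so both hold.

Let $\phi_t$ be the resulting convex $\frac12$-smooth extension, and set
\[
F_t(X)=\frac\lambda2\|X-O_t\|^2+\phi_t(X-O_t).
\]
This function is $1$-smooth and $\lambda$-strongly convex. Its gradient at $O_t+h_t$ is $-a_t\Pi_t$, so gradient descent indeed follows $W_t=O_t+h_t$. Whenever $X-O_t\in\mathcal A_t$, its gradient is $(\lambda+\frac14)(X-O_t)$, which does not depend on the vectors $q$.

\vspace{1mm}
\noindent\textbf{The offset stays hidden.} Consider the ideal run in which the method receives $(\lambda+\frac14)(X_t-O_t)$ at every time $t\ge1$. It is independent of the vectors $q$ and satisfies \eqref{lag}. Condition on this run, and put $x=X_t-O_t$.

For a fixed $D\times D$ matrix $A$, we have $\operatorname{Var}(q^\top Aq)\le2\|A\|^2/D^2$. Hence $\ip x{h_t}$ has mean zero and variance at most $2^{k+1}\|x\|^2/D^2$. Chebyshev's inequality and \eqref{lag} give
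\[
\Pr(x\notin\mathcal A_t)\le\frac{128\cdot2^k}{D^2\Lambda_t}=\frac1{16rD^2}.
\]
The union bound over $T=2^{13}HD$ times is at most $2^9H/(rD)\le\frac14$. By Fubini's theorem we can fix the vectors $q$ so that, with probability at least $\frac34$ over the method's randomness, $X_t-O_t\in\mathcal A_t$ for all $t\le T$.

On this event the true run equals the ideal run. With $x=X_T-O_T$,
\[
\|X_T-W_T\|^2=\|x\|^2-2\ip x{h_T}+\|h_T\|^2\ge\|h_T\|^2\ge(\ell-1)\,r\,2^H\Big(1-\frac1D\Big)\ge\ell r\,2^{H-1}.
\]
On the other hand, $Y_t=W_t-G$ for $t\ge1$ is a rank-$r$ path. Therefore $\OPT_r\le T\|G\|^2=2^{13}H\ell r$, and
\[
\E\|X-W\|_T^2\ge\frac{2^{H-15}}{H}\,\OPT_r .
\]
Since $H\ge2^{-21}\kappa r/R$, the theorem follows.
\end{proof}

\end{document}
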